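# A SHORT PROOF OF THE CONTRACTIVITY THEOREM FOR LEAST CONCAVE MAJORANTS

Claude

*Autonomous unpublished manuscript*

The contractivity theorem of Eggermont and LaRiccia (2000) states that, under continuity, slope and convexity conditions on $J\ge0$, the integral $\int J(\varphi,\psi)$ does not increase when each of the densities $\varphi,\psi$ is replaced by the derivative of the least concave majorant of its distribution. We prove both parts of the theorem by one short argument, using only an inequality at two points and the lower semicontinuity of $J$. An example shows that the published statement needs a convention for $J(x,0)$. We take $J(x,0)=\liminf_{y\downarrow0}J(x,y)$, as those authors do in their standard examples.

*Key words and phrases.* Monotone densities, least concave majorants, contractions, neighbor averaging, random Riemann sums.

## 1. Introduction.

We are concerned with what happens to the distance between two densities when both are made monotone. For nonnegative $\varphi\in L^1(0,\infty)$, write $\Phi(t)=\int_0^t\varphi$, and use capitals in the same way for other functions. Let $\operatorname{LCM}(\Phi)$ be the least concave majorant of $\Phi$ on $\mathbb R_+=[0,\infty)$, and set

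$$\operatorname{lcm}(\varphi)=\text{the left derivative of }\operatorname{LCM}(\Phi). \tag{1.1}$$

This construction underlies the estimator of Grenander (1956). Throughout, decreasing is meant in the weak sense. If $\psi$ is decreasing, then $\operatorname{lcm}(\psi)=\psi$ a.e.

The main theorem of Eggermont and LaRiccia (2000), their Theorem 3.1, gives conditions on $J$ under which

$$\int_0^\infty J\big(\operatorname{lcm}(\varphi),\operatorname{lcm}(\psi)\big)\le\int_0^\infty J(\varphi,\psi). \tag{1.2}$$

It covers the $L^p$, Hellinger, Kullback–Leibler and Pearson distances. Hence, in all of these, applying lcm to an estimator of a decreasing density never increases the error.

Our proof rests on two observations. The first concerns step functions on an equispaced grid. Averaging two neighboring values that are out of order raises the distribution function, but never above its least concave majorant, so repeated averaging converges to that majorant. The conditions on $J$ say that each such step, made on $\varphi$ and $\psi$ together, does not increase the integral. The second is that step functions obtained by *sampling* on a suitably shifted grid approximate $\varphi$, $\psi$ and $J(\varphi,\psi)$ all at once. Fatou's lemma does the rest.

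One correction to the statement is unavoidable. The published conditions leave too much freedom in the values $J(x,0)$, and read literally, both parts of the theorem fail (Example 6.1). We fix these values by a lower limit. No convention is needed when $\operatorname{lcm}(\psi)$ is everywhere positive.

Earlier work is discussed in Section 2, and the results are stated in Section 3. The two observations are proved in Sections 4 and 5. In Section 6 we check that they apply under the original conditions, and give the example.

## 2. Comparisons with earlier proofs.

We know of no essentially different proof of the theorem in its full generality besides the original one, but several related results are available.

(a) Eggermont and LaRiccia (2000) treat step functions by the pool-adjacent-violators algorithm. That algorithm merges intervals, and it merges different ones for $\varphi$ and for $\psi$. Their argument therefore has three stages: decreasing $\psi$, increasing $\psi$, and a general case in which one run of the algorithm is nested inside another. The passage to the limit then uses an $L^1$ continuity lemma for lcm and a construction based on Lusin's theorem. We keep their plan of going from step functions to general ones by Fatou's lemma. Since we never merge intervals, one stage suffices, and we need neither the continuity lemma nor the Lusin construction.

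(b) The closest argument is that of Yang and Barber (2019). They show that isotonic projection in $\mathbb R^n$ contracts a seminorm if and only if averaging two neighboring coordinates never increases that seminorm. The idea of reducing contractivity to repeated neighbor averaging is theirs. We apply it to functionals of a pair, which need not be convex or depend only on the difference. Written in terms of distribution functions, the averaging is a familiar monotone scheme for computing envelopes; see Oberman (2008).

(c) Brunk (1965) covers decreasing $\psi$ and $J(x,y)=f(x)-f(y)-f'(y)(x-y)$ with $f$ convex. Natile and Savaré (2009), Theorem 3.1, cover convex functions of $x-y$ for data in $L^2(0,1)$, as part of a study of the projection onto the monotone cone. Neither class of integrands exhausts those of the theorem.

(d) Sampling on a shifted grid is a classical device, used for stochastic integrals by Doob (1953); see also Kieffer and Stanojević (1982) on random Riemann sums. Inequality (5.2) below goes back to Marshall (1970).

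What we need from these sources is proved below.

## 3. Assumptions and theorems.

For $J:\mathbb R_+\times\mathbb R_+\to[0,\infty]$, put

$$\mathbb J(\varphi,\psi)=\int_0^\infty J\big(\varphi(t),\psi(t)\big)\,dt. \tag{3.1}$$

The first part of the theorem assumes that

$$J\text{ is finite and continuous on }\mathbb R_+\times(0,\infty), \tag{3.2}$$

$$\frac{J(b,p)-J(a,p)}{b-a}\le\frac{J(c,q)-J(b,q)}{c-b},\qquad 0\le a<b<c,\quad p\ge q>0, \tag{3.3}$$

together with the boundary convention

$$J(x,0)=\liminf_{y\downarrow0}J(x,y),\qquad x\ge0. \tag{3.4}$$

The second part assumes in addition that

$$\frac{J(p,b)-J(p,a)}{b-a}\le\frac{J(q,c)-J(q,b)}{c-b},\qquad 0<a<b<c,\quad p\ge q\ge0, \tag{3.5}$$

$$J\text{ is jointly convex.} \tag{3.6}$$

Conditions (3.2), (3.3), (3.5) and (3.6) are those with the same numbers in Eggermont and LaRiccia (2000). Both of their standard families, $f(x-y)$ and $yf(x/y)$ with $f$ convex, obey (3.4). The first is continuous, and the second is defined at $y=0$ by this lower limit.

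**THEOREM 3.1 (Contractivity).** *Let $\varphi,\psi\in L^1(0,\infty)$ be nonnegative.*

(a) *If* (3.2)–(3.4) *hold and $\psi$ is decreasing, then* $\mathbb J(\operatorname{lcm}(\varphi),\psi)\le\mathbb J(\varphi,\psi)$.

(b) *If* (3.2)–(3.6) *hold, then* $\mathbb J(\operatorname{lcm}(\varphi),\operatorname{lcm}(\psi))\le\mathbb J(\varphi,\psi)$.

*In both parts,* (3.4) *may be omitted if $\operatorname{lcm}(\psi)>0$ on $(0,\infty)$.*

It is easier to prove somewhat more. For a pair of nonnegative numbers, define the *pooled* pair

$$(x_1^*,x_2^*)=\begin{cases}(x_1,x_2),&x_1\ge x_2,\\[2pt] \big(\tfrac12(x_1+x_2),\tfrac12(x_1+x_2)\big),&x_1<x_2,\end{cases} \tag{3.7}$$

and consider the two-point inequality

$$J(x_1^*,y_1^*)+J(x_2^*,y_2^*)\le J(x_1,y_1)+J(x_2,y_2). \tag{3.8}$$

**THEOREM 3.2.** *Let $J:\mathbb R_+\times\mathbb R_+\to[0,\infty]$ be lower semicontinuous, and let $\varphi,\psi\in L^1(0,\infty)$ be nonnegative. Suppose that either*

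(a) *$\psi$ is decreasing, and* (3.8) *holds for all $x_1,x_2\ge0$ and $y_1\ge y_2\ge0$; or*

(b) (3.8) *holds for all $x_1,x_2,y_1,y_2\ge0$.*

*Then* $\mathbb J(\operatorname{lcm}(\varphi),\operatorname{lcm}(\psi))\le\mathbb J(\varphi,\psi)$.

If $J(0,0)=0$, then (3.8) is just this conclusion for functions that are constant on $(0,1]$ and on $(1,2]$ and vanish elsewhere. So, for lower semicontinuous $J\ge 0$ with $J(0,0)=0$, the two-point inequality is necessary as well as sufficient for contractivity.

## 4. The contractivity on a grid.

For $h>0$ let $I_k=(kh-h,kh]$, $k=1,2,\dots$.

**LEMMA 4.1.** *Theorem* 3.2 *holds if $\varphi$ and $\psi$ are constant on each $I_k$.*

PROOF. If $u$ equals $u_k$ on $I_k$ for every $k$, *pooling at $k$* means applying (3.7) to $(u_k,u_{k+1})$. The distribution $U$ is linear on each grid interval, and pooling at $k$ changes its value at no grid point other than $kh$, where

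$$U(kh)\quad\text{becomes}\quad\max\Big\{U(kh),\ \tfrac12U(kh-h)+\tfrac12U(kh+h)\Big\}. \tag{4.1}$$

Start from $(u,v)=(\varphi,\psi)$, and pool both functions at $k=1;\ 1,2;\ 1,2,3;\ \dots$ in turn. Each step affects two terms of $\mathbb J(u,v)=h\sum_kJ(u_k,v_k)$, and by (3.8) their sum does not increase. (In case (a), $v$ remains equal to $\psi$, so only $y_1\ge y_2$ occurs.) Thus $\mathbb J(u,v)\le\mathbb J(\varphi,\psi)$ throughout.

By (4.1), $U$ never goes down, and it stays below $\operatorname{LCM}(\Phi)$ because the latter is concave. So $U$ converges to a function $W$, linear on each $I_k$, with $\Phi\le W\le\operatorname{LCM}(\Phi)$. Every $k$ is visited infinitely often, so (4.1) gives

$$W(kh)\ge\tfrac12W(kh-h)+\tfrac12W(kh+h),\qquad k\ge1.$$

Hence $W$ is concave, and therefore $W=\operatorname{LCM}(\Phi)$. Taking differences at the grid points, $u\to\operatorname{lcm}(\varphi)$ on each $I_k$. In the same way, $v\to\operatorname{lcm}(\psi)$. Lower semicontinuity and Fatou's lemma finish the proof. □

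## 5. The general case.

For $h>0$ and $0<\theta<1$, define the sampled version of a function $w$ by

$$S_{h\theta}w(t)=w(kh-\theta h),\qquad t\in I_k. \tag{5.1}$$

**LEMMA 5.1.** *If $w:(0,\infty)\to[0,\infty]$ is integrable, then $\int_0^1\|S_{h\theta}w-w\|_1\,d\theta\to0$ as $h\to0$.*

PROOF. Substituting $s=kh-\theta h$ and using Tonelli's theorem, the integral equals

$$\frac1h\sum_k\int_{I_k}\int_{I_k}|w(s)-w(t)|\,ds\,dt\le\frac2h\int_0^h\|w(\cdot+r)-w\|_1\,dr.$$

The right-hand side tends to $0$, since translation is continuous in $L^1$. □

PROOF OF THEOREM 3.2. We may suppose that $\mathbb J(\varphi,\psi)<\infty$. Apply Lemma 5.1 to the three functions $\varphi$, $\psi$ and $J(\varphi,\psi)$. For $h=1/n$, choose a $\theta$ at which the sum of the three $L^1$ errors is at most its mean over $(0,1)$, and put $\varphi_n=S_{h\theta}\varphi$, $\psi_n=S_{h\theta}\psi$. Since $J(\varphi_n,\psi_n)=S_{h\theta}[J(\varphi,\psi)]$, we have

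$$\|\varphi_n-\varphi\|_1\to0,\qquad\|\psi_n-\psi\|_1\to0,\qquad\mathbb J(\varphi_n,\psi_n)\to\mathbb J(\varphi,\psi).$$

Moreover, $\psi_n$ is decreasing if $\psi$ is.

Adding the constant $\|\Phi_n-\Phi\|_\infty$ to a concave majorant of either $\Phi_n$ or $\Phi$ gives a concave majorant of the other. Hence

$$\|\operatorname{LCM}(\Phi_n)-\operatorname{LCM}(\Phi)\|_\infty\le\|\Phi_n-\Phi\|_\infty\le\|\varphi_n-\varphi\|_1\to0. \tag{5.2}$$

The left derivative of a concave function at $t$ lies between the slopes of its chords over $[t,t+\delta]$ and $[t-\delta,t]$. Letting $n\to\infty$ and then $\delta\to0$, we find that $\operatorname{lcm}(\varphi_n)\to\operatorname{lcm}(\varphi)$ wherever $\operatorname{LCM}(\Phi)$ is differentiable, and so a.e. The same is true for $\psi$. By lower semicontinuity, Fatou's lemma and Lemma 4.1,

$$\mathbb J\big(\operatorname{lcm}(\varphi),\operatorname{lcm}(\psi)\big)\le\liminf_n\mathbb J\big(\operatorname{lcm}(\varphi_n),\operatorname{lcm}(\psi_n)\big)\le\lim_n\mathbb J(\varphi_n,\psi_n)=\mathbb J(\varphi,\psi).\qquad\square$$

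## 6. The original conditions and the boundary.

It remains to see that Theorem 3.1 is a special case of Theorem 3.2.

PROOF OF THEOREM 3.1. Let $y_1,y_2>0$. Inequality (3.8) is trivial if $x_1\ge x_2$ and $y_1\ge y_2$. The other three cases are the three hypotheses, taken at midpoints.

(i) If $x_1<x_2$ and $y_1\ge y_2$, it is (3.3) with $(a,c)=(x_1,x_2)$, $b=\frac12(a+c)$ and $(p,q)=(y_1,y_2)$.

(ii) If $x_1\ge x_2$ and $y_1<y_2$, it is (3.5) with $(a,c)=(y_1,y_2)$, $b=\frac12(a+c)$ and $(p,q)=(x_1,x_2)$.

(iii) If $x_1<x_2$ and $y_1<y_2$, it follows from (3.6).

Part (a) needs only (i).

The rest of the proof concerns $y=0$. For $y>0$ put $d(x,y)=J(x,y)-J(0,y)$. By (3.2) and (3.3), for $p\ge q>0$ the functions $J(\cdot,p)$ and $J(\cdot,q)$ are continuous and convex, and the derivative of the first is a.e. at most that of the second. Integration gives $d(x,p)\le d(x,q)$. So $d(x,y)$ increases to a limit $d(x,0)\in(-\infty,\infty]$ as $y\downarrow0$, and by (3.4),

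$$J(x,y)=J(0,y)+d(x,y)=J(0,y)+\sup_{\varepsilon>0}d(x,y+\varepsilon),\qquad x,y\ge0. \tag{6.1}$$

The first term on the right is lower semicontinuous by (3.2) and (3.4), and the second is a supremum of continuous functions. Thus $J$ is lower semicontinuous.

Next choose $\varepsilon_n\downarrow0$ with $J(0,\varepsilon_n)\to J(0,0)$. By (6.1), $J(x,\varepsilon_n)\to J(x,0)$ for every $x$. If $y_1$ or $y_2$ vanishes, replace each vanishing $y_i$ by $\varepsilon_n$; for large $n$ this preserves their order. As $n\to\infty$ the right-hand side of (3.8) converges, and lower semicontinuity applies on the left. So (3.8) extends to the boundary, and Theorem 3.2 gives (a) and (b).

Finally, suppose that $\operatorname{lcm}(\psi)>0$ and that (3.4) is not assumed. Redefine $J(x,0)$ by (3.4). The above applies to the new function, since (3.6) was used only for $y>0$. The redefinition leaves the left-hand sides in (a) and (b) unchanged, as well as the right-hand side in (a). In (b) it cannot increase the right-hand side, because the original $J$ satisfies $J(x,y)\le(1-y)J(x,0)+yJ(x,1)$ for $0<y<1$. Both conclusions therefore hold for the original $J$. □

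The convention (3.4) cannot simply be dropped.

**EXAMPLE 6.1.** Let $J(x,y)=x^2$ for $y>0$, and $J(x,0)=\max\{x^2,6x\}$. Conditions (3.2), (3.3) and (3.5) involve only $y>0$ and clearly hold. So does (3.6), because we have only replaced a convex function by a larger convex function along an edge of the quadrant. Let

$$\varphi=3\cdot\mathbb 1_{(0,1]}+5\cdot\mathbb 1_{(1,2]},\qquad\psi=\mathbb 1_{(0,1]}.$$

Then $\operatorname{lcm}(\varphi)=4\cdot\mathbb 1_{(0,2]}$ and $\operatorname{lcm}(\psi)=\psi$, and

$$\mathbb J\big(\operatorname{lcm}(\varphi),\psi\big)=16+24>9+30=\mathbb J(\varphi,\psi).$$

Thus both parts of Theorem 3.1 fail for this $J$.

Another possible repair is to allow $q=0$ in (3.3) and $a=0$ in (3.5), with terms transposed so that nothing is subtracted, and to require that $J$ be lower semicontinuous. That version follows at once from (i)–(iii) and Theorem 3.2.
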